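# The Price of Priority Lists for Exploring New Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the order in which a platform should explore $m$ new products with different priors, in the capacitated assortment model of Baek, Dinev and Lykouris. They ask whether it is optimal to rank new products by an index of their priors. We assume that the priors are independent, that unreviewed products share a cold-start weight, and that the assortment can be filled with incumbents of at least that weight. *(1)* For every capacity of at least two, the worst-case regret ratio of every index is exactly $m$, the same as that of an arbitrary order. *(2)* If the priority list may be tailored to the whole instance, the worst-case ratio over all capacities is $\Theta(\log m)$. The lower bound already holds at capacity two. With logarithmic capacity, it also holds for two-point priors whose mean is the cold-start weight. The upper bound holds uniformly in the capacity and is attained by merging $O(\log m)$ explicit rankings. Finally, if cold-start weights may differ, even tailored lists can lose a factor $\Omega(m)$.

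## 1 Introduction

A marketplace that receives a batch of new products must decide which of them to show first. Display space is limited, and the quality of a product stays hidden until someone buys and reviews it. Postponing a good product delays revenue, while showing a poor one takes space from a proven seller.

Baek, Dinev and Lykouris [BDL26] model this problem with multinomial logit (MNL) demand. They find the optimal policy when all new products, called *entrants*, share a prior. The only decision in that case is how many entrants to display. With different priors the order matters too. They analyze two entrants and ask whether some function of the prior is an optimal priority index [BDL26, Section 6.2].

An index would let the platform sort the entrants once and then work through a queue. We ask how much this convenience costs.

1. *How close to optimal can an index be?* An index that is not exactly optimal might still be a good approximation.
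2. *How close to optimal can any fixed queue be?* The platform could build the queue from all the priors and incumbents, and still use reviews to decide how fast to proceed and what to discard.

### 1.1 Our contribution

**Model.** We use the model of [BDL26] with independent, heterogeneous priors. A policy *follows a list* if it never displays an entrant while withholding an earlier unreviewed entrant that could still improve the assortment. Everything else may be adaptive. We compare its regret with that of the best unrestricted policy.

**Our results.** Under the assumptions below, we prove the following.

1. **Every index loses a factor of exactly $m$** (Section 3). For each capacity $c\ge2$, there are $m$ priors such that every ordering of them loses a factor arbitrarily close to $m$ against some incumbents. Conversely, every list can be followed at a loss of at most $m$.
2. **Every list can lose a factor $\Omega(\log m)$** (Section 4). Although qualities are independent, a review of one entrant changes which of the others are urgent.
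3. **A factor $O(\log m)$ is achievable** (Section 5). The list merges upper-quantile rankings with two further rankings. The constant is independent of the capacity, the priors and the weights.
4. **Extension** (Section 6). If the assumption of a common cold-start weight is dropped, the best list can lose a factor $\Omega(m)$.

**Main modeling assumptions.** Rewards are equal and one purchase reveals an entrant's weight. Outside Section 6, all entrants have the same cold-start weight $h$, as in the main model of [BDL26]. We also assume that at least $c$ incumbents have weight at least $h$. This is the weak form of the condition in [BDL26, Section 3] that makes exploration costly. It makes regret nonnegative, so that ratios are meaningful. We have not optimized constants.

### 1.2 Related work

**Index policies.** Indices are optimal for discounted bandits [Git79] and for sequential search [Wei79]. In the present model, [BDL26] show that UCB and Thompson Sampling choose the wrong *number* of entrants. They also show that, of two entrants with equal means, either can be the right one to explore first. Our lower bounds concern the *order*, and they hold however the number is chosen. We know of no earlier bounds on the loss of the best index or list in this model. Lemma 2.1 adapts their epoch calculation.

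**Adaptivity gaps in probing.** The loss from fixing an order is an adaptivity gap in the sense of [DGV08]. The closest work is by Al-Thani and Nagarajan [AN25], who minimize the number of queries needed to certify an approximate minimum. They obtain a constant gap by interleaving two greedy orders, one of which is the endpoint order of [Kah91]. We borrow the interleaving, the endpoint order, and the reduction of stopping to a fixed-threshold problem. Threshold problems are also central to budgeted probing for the minimum [GGM10, WGW22]. Cumulative losses appear in adaptive min-sum cover [GK11]. Our objective differs in that several entrants are probed at once and the cost of a probe depends on the realized weights.

**Techniques.** Our quantile rankings are those of Bayes-UCB [KCG12], used at many confidence levels at once. Appendix A uses the truncation argument familiar from ex ante relaxations in mechanism design [CHMS10].

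## 2 Model

The product set $\mathcal N$ consists of $m$ entrants and a set $K_0$ of incumbents with known weights. Entrant $i$ has an unknown weight $w_i\in[0,\infty)$, drawn independently from a known prior $\mathcal F_i$. Customers give it weight $h>0$ until its first purchase, which reveals $w_i$ to everyone.

In each round the platform offers at most $c$ products. If their current weights sum to $W$, each is bought with probability equal to its current weight divided by $1+W$. Every sale earns $1$. An instance is **regular** if at least $c$ incumbents have weight at least $h$.

**Objective.** Let $W^\star$ be the sum of the $c$ largest true weights. The regret $\mathrm{Reg}(\pi)$ is the sum, over all rounds, of the expected difference between $W^\star/(1+W^\star)$ and the reward. Its infimum over policies is $\mathrm{Reg}^\star$. We write $\mathrm{Cost}=h\cdot\mathrm{Reg}$.

**Notation.** The *excess* of product $i$ is $v_i=(w_i-h)^+$. An entrant *succeeds* if $v_i>0$. Let $V_r(A)$ be the sum of the $r$ largest excesses in $A$, or of all of them if $|A|<r$. Let $\theta(A)$ be the $c$-th largest excess in $A$. Put
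$$b=1+ch,\qquad V^\star=V_c(\mathcal N),\qquad D=b+V^\star,\qquad B_\ell=V^\star-V_{c-\ell}(\mathcal N).$$
In a regular instance, $D=1+W^\star$. The average $B_\ell/\ell$ is nondecreasing in $\ell$, and $B_1=\theta(\mathcal N)$.

Let $u_i\in[0,\infty]$ be the essential supremum of $v_i$. When the set of known products is $K$, an unknown entrant is *live* if $u_i>\theta(K)$.

**Lists and indices.** A *list* $\sigma$ is an ordering of the entrants. A policy *follows* $\sigma$ if, whenever it displays an unknown entrant, it also displays every live unknown entrant earlier in $\sigma$. Let $\mathrm{Reg}(\sigma)$ be the infimum of the regret over such policies. An *index* produces a list by scoring each prior and breaking ties by a fixed rule. The score may depend on $h$, $c$ and $m$, but not on the incumbents.

**Accounting by purchases.** From now on, a *purchase* means the first sale of an entrant. Let $T$ be the number of purchases, numbered $t=0,\dots,T-1$. At the start of the round of purchase $t$, let $K_t$ be the known products, $R_t$ the unknown entrants, and $U_t\subseteq R_t$ the displayed ones. Put
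$$\ell_t=|U_t|,\qquad \rho_t=V^\star-V_{c-\ell_t}(K_t).$$
The definitions give
$$\max\{B_{\ell_t},V_{\ell_t}(R_t)\}\le\rho_t\le B_{\ell_t}+\sum_{i\in R_t}v_i,\qquad \rho_t<D.\tag{1}$$

Let $\mathbb E_t$ condition on the history before this round, the assortment, and the occurrence of a purchase. Unknown weights affect neither the policy nor the customers, so under $\mathbb E_t$ the weights in $R_t$ are independent with their prior laws. Even given all weights, the purchased entrant $i_t$ is uniform on $U_t$.

**Lemma 2.1.** *In a regular instance, every policy satisfies*
$$\mathrm{Cost}(\pi)\ge\mathbb E\sum_{t<T}\frac{\rho_t}{\ell_tD}.\tag{2}$$
*Equality holds if the policy displays an unknown entrant whenever a live one exists and fills the other slots with the best known products. If the regret is finite, then almost surely no live entrant remains after the last purchase.*

*Proof.* Condition on all weights. Consider a round with known set $K$ and $\ell$ unknown entrants on display. The total weight satisfies $W\le ch+V_{c-\ell}(K)$, with equality for the best completion. The expected regret of the round is
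$$\frac{W^\star-W}{D(1+W)}\ge0.$$
For $\ell\ge1$, this is the purchase probability $\ell h/(1+W)$ times $(W^\star-W)/(\ell hD)$. Summing over rounds gives (2). Once no entrant is live, the best known assortment has zero regret, which gives the equality case.

Given the weights, the purchase probability is bounded away from zero whenever $\ell\ge1$. So almost surely only finitely many rounds have $\ell\ge1$. If a live entrant remains in the final state, every later round has conditional expected regret at least a positive number determined by that state. If this happens with positive probability, the regret is infinite. ∎

We call $\rho_t/(\ell_tD)$ the *cost* of purchase $t$. By (1) and (2), $0<\mathrm{Reg}^\star<\infty$ whenever some entrant is initially live. In lower bounds we only need to consider policies with finite regret.

## 3 The price of an index

In the worst case, no index is better than an arbitrary order.

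**Theorem 3.1.**

*(a) For every $m\ge1$, $c\ge2$ and $\varepsilon>0$, there are $m$ two-point priors with mean $h=1$ that have the following property. For every list $\sigma$, some choice of incumbents gives a regular instance with $\mathrm{Reg}(\sigma)\ge(m-\varepsilon)\mathrm{Reg}^\star$.*

*(b) In every regular instance, every list satisfies $\mathrm{Reg}(\sigma)\le m\,\mathrm{Reg}^\star$.*

The idea behind (a) is that MNL revenue saturates. An upside far below the best incumbent adds almost nothing. An upside far above it adds about the same amount however large it is. The most urgent entrant is therefore the likeliest one whose upside clears the incumbents.

We use the following observation twice. Suppose $h=1$ and an entrant has excess $M$ with probability $p$, where $p\le\frac12$ and $pM\le\frac12$. Giving it the weight
$$1-\frac{pM}{1-p}\in[0,1]\tag{3}$$
with the remaining probability makes its mean equal to $h$.

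*Proof of Theorem 3.1(a).* Let $\lambda\ge4cm$. Entrant $i$ has excess $\lambda^{3i}$ with probability $p_i=\lambda^{-2m-1-i}$, and otherwise has the weight (3). Let $j$ be the last entrant of $\sigma$. Take $c-1$ incumbents with excess $I=\lambda^{3j-1}\ge b$ and one with weight $1$.

*A good policy.* Since $D\ge\max(I,v_i)$, we have $\mathbb E[v_j/D]\le p_j$ and $\mathbb E[v_i/D]\le p_j/\lambda$ for $i\ne j$. Also $B_1\le I\mathbf 1\{v_j>0\}+\sum_{i\ne j}v_i$, so $\mathbb E[B_1/D]\le mp_j/\lambda$. By (1), exploring one entrant at a time, starting with $j$, costs at most $p_j(1+2m^2/\lambda)$.

*Policies that follow $\sigma$.* Let $\mathcal A$ be the event that no entrant succeeds, and $\mathcal A'$ the event that only $j$ succeeds. Then $\mathbb P(\mathcal A)\ge1-1/\lambda$ and $\mathbb P(\mathcal A')\ge p_j(1-1/\lambda)$. Until $w_j$ is revealed, the process has the same law under both events, and all unknown entrants are live. Under this law, let $\alpha$ be the probability that some purchase up to and including that of $j$ has $\ell_t\ge2$.

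On $\mathcal A$, such a purchase costs at least
$$\frac{(\ell_t-1)I}{\ell_t(b+(c-1)I)}\ge\frac1{2c}\ge mp_j.$$
If there is no such purchase, then $j$ is displayed alone when it is bought, so it is bought last. On $\mathcal A'$, each of the $m$ purchases then costs at least $v_j/D\ge1/(1+c/\lambda)$. Whatever the value of $\alpha$, the cost is at least $mp_j(1-1/\lambda)/(1+c/\lambda)$. The ratio of the two bounds tends to $m$ as $\lambda\to\infty$, uniformly in $j$. ∎

*Proof of Theorem 3.1(b).* If no entrant is initially live, both regrets are zero. Otherwise the first purchase alone gives
$$\mathrm{Cost}^\star\ge\min_{1\le\ell\le\min(c,m)}\mathbb E\,\frac{V^\star-V_{c-\ell}(K_0)}{\ell D}.$$
Fix a minimizer $\ell$. Display the first $\min(\ell,|R_t|)$ unknown entrants of $\sigma$, with the best known products, until all $m$ are purchased. It suffices to show that, given the weights, $\rho_t/\ell_t$ does not increase in expectation.

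While $|R_t|>\ell$, the number $\ell_t$ stays fixed and $\rho_t$ can only fall. Now suppose $|R_t|=\ell_t=r\ge2$, and let $y$ be the $(c-r+1)$-th largest known excess. Purchasing $i$ lowers $\rho_t$ by $\max(v_i,y)$. Moreover $\rho_t\le\sum_{i\in R_t}\max(v_i,y)$. Since $i_t$ is uniform, $\rho_{t+1}$ has expectation at most $\rho_t(r-1)/r$, while $\ell_{t+1}=r-1$. ∎

## 4 A logarithmic lower bound for every list

Each instance of Section 3 has a good list once the incumbents are known. We now construct instances that have none.

**Theorem 4.1.** *For every integer $k\ge2$, there are regular instances on which every list satisfies $\mathrm{Reg}(\sigma)\ge\frac{k}{17000}\mathrm{Reg}^\star$. They can be chosen in either of two ways:*

*(a) with any prescribed capacity $c\ge2$ and $m\le c\,8^k$;*

*(b) with $c=6k$ and $m=O(k^416^k)$, and with every prior a two-point distribution of mean $h$.*

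### 4.1 The construction (Proof of Theorem 4.1)

Some entrants, called *scouts*, determine the scale of the best assortment. The others form $k$ groups, and each scale makes a different group urgent. Before the scouts are reviewed, all groups look about equally urgent.

Set $h=1$ and take $c$ incumbents of weight $1$. Put $\ell=\lfloor c/2\rfloor\ge c/3$ and $M_j=b\lambda^j$, where $\lambda\ge4$. Group $j\in\{1,\dots,k\}$ has $n\ge\ell$ entrants. Each has excess $M_j$ with probability $2^{-k-j}/n$, and excess $0$ otherwise. The expected number of group successes is at most $2^{-k}$, so two or more occur with probability at most $4^{-k}$.

There are $m_0$ scouts. Let $X=V_c(\text{scouts})$, and let $Z$ be the number of scouts that succeed. Let $J$ be the least $j\in\{1,\dots,k\}$ with $b+X\le M_j$, or $k+1$ if there is none. We will choose the scouts so that, for $1\le j\le k$,
$$\mathbb P(J\le j)\le2^{j-k},\qquad\mathbb P(J\le j,\ Z<c)\ge2^{j-k-1},\qquad\mathbb E[B_\ell/D]\le2\cdot4^{-k}.\tag{4}$$
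The next two lemmas are proved in Section 4.2.

**Lemma 4.1.** *Under (4), there is a policy attaining equality in (2) whose scout purchases cost at most $m_0$ and whose group purchases cost at most $86\,kn\,4^{-k}/\ell$ in expectation.*

**Lemma 4.2.** *Under (4), for every finite-regret policy that follows a list, the expected cost of the group purchases is at least*
$$\frac{4^{-k}}{8cn}\sum_{r=1}^{kn}(r-c+1)^+.$$

*Proof of Theorem 4.1.* Take $n=c\,m_04^k$. Lemma 4.1 gives $\mathrm{Cost}^\star\le260\,km_0$. The sum in Lemma 4.2 is at least $(kn)^2/8$, so every list costs at least $k^2m_0/64$. It remains to arrange (4).

*(a)* Let $\lambda=16^k$, and give every unsuccessful entrant weight $1$. Use one scout, whose excess is $M_j/4^k$ with probability $2^{j-k-1}$ for $2\le j\le k$, and $0$ with probability $2^{1-k}$. Then $\mathbb P(J\le j)=2^{j-k}$ and $Z\le1<c$.

If at most one group entrant succeeds, there are at most two positive excesses, and if there are two they differ by a factor of at least $4^k$. Since $B_\ell$ omits the largest excess, $B_\ell/D\le4^{-k}$ in this case. This proves (4). The number of entrants is $1+kc4^k\le c\,8^k$.

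*(b)* Let $\lambda=4$ and $c=6k$. For each level $j=2,\dots,k$, take $a=2M_k$ scouts. Each has excess $M_{j-1}$ with probability $1-2^{-1/a}\le(\ln2)/a$, and excess $0$ otherwise. A level has no success with probability exactly $1/2$.

The event $J\le j$ requires that no level above $j$ has a success, which has probability $2^{j-k}$. Given that none does, $\mathbb EX\le(\ln2)\sum_{1\le i<j}M_i\le M_j/4$. As $b\le M_j/4$, Markov's inequality gives $J\le j$ with conditional probability at least $2/3$.

Next, $\mathbb E\,2^Z\le e^{\mathbb EZ}\le2^k$, so $\mathbb P(Z\ge3k)\le4^{-k}$. Hence
$$\mathbb P(J\le j,\ Z<c)\ge\tfrac23\,2^{j-k}-4^{-k}\ge2^{j-k-1}.$$
Finally, $B_\ell>0$ requires $3k+1$ successes, and thus either $Z\ge3k$ or two group successes. This proves (4).

Every entrant has success probability and expected excess at most $1/2$, so (3) makes every mean equal to $h$. Here $m_0=O(k^24^k)$ and $m=m_0(1+kc4^k)$. ∎

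### 4.2 The two cost estimates (Lemmas 4.1 and 4.2)

*Proof of Lemma 4.1.* Explore the scouts one at a time. By (1), each costs at most $1$. Then sort the groups by increasing $|j-J|$. Display the first $\min(\ell,|R_t|)$ unknown entrants in this order until all are purchased, always with the best known products.

We use the upper bound in (1). By (4), the terms $B_{\ell_t}$ contribute at most $2kn4^{-k}/\ell$.

For the other terms, fix the weights and an entrant $i$ in group $j$. It waits through at most $(2|j-J|+1)n$ group purchases, each with $\ell_t=\ell$. Once displayed, it is chosen at each purchase with probability $1/\ell_t$, so those terms $1/\ell_t$ sum to $1$ in expectation. Thus the sum of $\mathbf 1\{i\in R_t\}/\ell_t$ over group purchases has expectation at most $(2|j-J|+2)n/\ell$.

Given the scouts, the expected sum of $v_i/D$ over group $j$ is at most
$$2^{-k-j}\min\Big\{1,\frac{M_j}{b+X}\Big\}\le4\cdot2^{-k-J}\,2^{-|j-J|}.$$
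For $j<J$ this uses $b+X>M_{J-1}\ge4^{J-1-j}M_j$. Now $\sum_{d\in\mathbb Z}(2|d|+2)2^{-|d|}=14$, and (4) gives $\mathbb E\,2^{-J}\le(k+1)2^{-k}$. The total is at most $(2k+56(k+1))\,n4^{-k}/\ell\le86\,kn4^{-k}/\ell$. ∎

*Proof of Lemma 4.2.* Number the group entrants $1,\dots,kn$ in list order. For entrant $r$ in group $j$, let $\mathcal A_r$ be the event that $r$ is the only group entrant to succeed, $J\le j$, and $Z<c$. These events are disjoint, and
$$\mathbb P(\mathcal A_r)\ge\frac{2^{-k-j}}n\cdot\frac12\cdot2^{j-k-1}=\frac{4^{-k}}{4n}.$$

On $\mathcal A_r$, we have $\theta(K_t)=0$ until $r$ is purchased, so all unknown group entrants are live until then. By Lemma 2.1, $r$ is eventually purchased. At that time all of its unknown predecessors in the groups are on display, so there are at most $c-1$ of them. Hence $r\in R_t$ for at least $r-c+1$ group purchases.

On $\mathcal A_r$ we also have $D\le b+X+M_j\le2M_j$. By (1), each of these purchases costs at least $M_j/(cD)\ge1/(2c)$. Summing over $r$ proves the lemma. ∎

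## 5 A matching upper bound

### 5.1 Exploration with merged rankings

Let $P_i(z)=\mathbb P(v_i>z)$. For a set $A$ of entrants, let $N_A(z)=\sum_{i\in A}P_i(z)$. For a scale $s>0$ and an integer $\ell\ge1$, define
$$\psi_s(z)=\frac z{s+z},\qquad g_\ell(A,s)=\int_0^\infty\min\Big\{1,\frac{N_A(z)}\ell\Big\}\,\psi_s'(z)\,dz.$$
Also set $g_0(A,s)=\psi_s(\max_{i\in A}u_i)$, where $\psi_s(\infty)=1$ and an empty maximum is $0$.

The quantity $g_\ell(A,s)$ measures the value waiting in $A$ per exploration slot. It is nondecreasing in $A$ and nonincreasing in $\ell$, and $g_{2\ell}\ge g_\ell/2$. For $\ell\ge1$ it equals $\mathbb E\,\psi_s(Y)$, where $Y$ has tail function $\min\{1,N_A/\ell\}$. Hence
$$s\,g_\ell(A,s)\text{ is nondecreasing in }s.\tag{5}$$

**The list.** Let $L=\lceil2\log_2m\rceil$, $\eta=2^{-L}$ and $s_0=b+V_c(K_0)$. Rank the entrants in decreasing order of each of the following $\kappa=L+2$ scores.

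- *Quantile rankings:* $q_{ij}=\inf\{z\ge0:P_i(z)\le2^{-j}\}$, one ranking for each $j=1,\dots,L$.
- *Endpoint ranking:* $u_i$, with ties broken in favor of larger $\mathbb P(v_i=u_i)$.
- *Tail ranking:* $e_i=\int_0^\infty\min\{\eta,P_i(z)\}\,\psi_{s_0}'(z)\,dz$.

Build the list in passes. Pass $r$ appends the $r$-th entrant of each ranking, unless it is already present. Only the tail ranking depends on the incumbents, and by Theorem 3.1 some such dependence is necessary. Let $A_n$ be the set of entrants after position $n$ in the list.

**Algorithm 1 (Exploration with Merged Rankings).** Entrants are *launched* in list order and stay on display until purchased. Let $n$ be the number launched, $U$ the launched entrants still unknown, and $K$ the known products. Put $\ell=|U|$ and $s=b+V_c(K)$. If $\ell<c$, let the *price* $p$ be the $(c-\ell)$-th largest known excess, which belongs to the next product to be displaced.

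1. At the start and after each purchase, launch the next entrant and update $n,U,\ell,p$, for as long as $\ell<c$ and $\psi_s(p)<g_\ell(A_n,s)$.
2. In each round, offer $U$ together with the best $c-\ell$ known products.

This policy follows the list. If step 1 ends with $\ell=0$, no entrant is live, so (2) holds with equality.

**Theorem 5.1.** *In every regular instance with $m\ge2$ entrants, Algorithm 1 has regret at most $2300\,(\lceil2\log_2m\rceil+2)\,\mathrm{Reg}^\star$.*

Together with Theorem 4.1, this shows that the supremum of $\min_\sigma\mathrm{Reg}(\sigma)/\mathrm{Reg}^\star$, over regular instances with at most $m$ entrants and $\mathrm{Reg}^\star>0$, is $\Theta(\log m)$.

### 5.2 The guarantee (Proof of Theorem 5.1)

We compare all policies with a common benchmark for the cost of one purchase when the set $A$ remains:
$$\Gamma(A)=\min_{1\le\ell\le c}\Big\{\frac{B_\ell}{\ell D}+g_\ell(A,D)\Big\},\qquad\Gamma_t=\min_{|A|=m-t}\Gamma(A).$$
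These are bounded random variables that depend on the weights only through the $c$ largest excesses. Also, $\Gamma(A)$ is nondecreasing in $A$, and $\Gamma(A)\ge\max\{B_1/D,\ g_c(A,D)\}$.

Let $\Delta=D-s_0$ be the total improvement that the entrants offer. Let $\tau$ be the least $n$ such that $\max_{i\in A_n}u_i\le\theta(\mathcal N\setminus A_n)$. This is the length of the shortest prefix whose weights leave no live entrant. Let $\tau^\circ$ be the same quantity for the endpoint ranking.

**Lemma 5.1.** *Every policy satisfies $\mathrm{Cost}(\pi)\ge\mathbb E[\Delta/D]$ and $5\,\mathrm{Cost}(\pi)\ge\mathbb E\sum_{t<\tau^\circ}\Gamma_t$.*

**Lemma 5.2.** *We have $\tau\le\kappa\tau^\circ$. If $2\kappa t\le n<m$, then $\Gamma(A_n)\le4\Gamma_t+\Delta/(mD)$.*

**Lemma 5.3.** *Algorithm 1 has cost at most $56\,\mathbb E\sum_{n<\tau}\Gamma(A_n)+7\,\mathbb E[\Delta/D]$.*

*Proof of Theorem 5.1.* For each $n<\tau$, apply Lemma 5.2 with $t=\lfloor n/(2\kappa)\rfloor<\tau^\circ$. Each $t$ is used at most $2\kappa$ times. By Lemma 5.1,
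$$\mathbb E\sum_{n<\tau}\Gamma(A_n)\le8\kappa\,\mathbb E\sum_{t<\tau^\circ}\Gamma_t+\mathbb E[\Delta/D]\le(40\kappa+1)\,\mathrm{Cost}^\star.$$
By Lemma 5.3, the ratio is at most $2240\kappa+63\le2300\kappa$. ∎

The proofs of Lemmas 5.1 and 5.3 must handle the dependence between the excesses and the denominator $D$. They use the following estimate, proved in Appendix A.

**Lemma 5.4.** *For every set $A$ of entrants and $1\le\ell\le c$, conditionally on all weights outside $A$,*
$$\mathbb E\,g_\ell(A,D)\le4\,\mathbb E\frac{V_\ell(A)}{\ell D}\qquad\text{and}\qquad\mathbb E\frac{V_c(A)}{cD}\le4\,\mathbb E\,g_c(A,D).$$

### 5.3 A benchmark for adaptive policies (Lemma 5.1)

*Proof.* Assume the regret is finite. By (1), purchase $t$ costs at least the average of $v_i/D$ over $U_t$. Hence $\mathrm{Cost}(\pi)\ge\mathbb E\sum_{t<T}v_{i_t}/D$. No live entrant remains at the end, so $\sum_tv_{i_t}\ge\Delta$. This is the first claim.

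By (1) and Lemma 5.4, $\mathbb E_t\Gamma_t\le\mathbb E_t\Gamma(R_t)\le5\,\mathbb E_t[\rho_t/(\ell_tD)]$. Thus $5\,\mathrm{Cost}(\pi)\ge\sum_{t<m}\mathbb E[\Gamma_t;\,T>t]$. It remains to prove, for each $t<m$, that
$$\mathbb E[\Gamma_t;\,T\le t]\le\mathbb E[\Gamma_t;\,\tau^\circ\le t].\tag{6}$$

Let $u$ be the $(t+1)$-th largest endpoint. If $u=\infty$, the left side is zero. Otherwise let $H$ and $Q$ be the sets of entrants with $u_i>u$ and $u_i=u$, so that $|H|\le t<|H|+|Q|$. Condition on the weights in $H$. Let $c-d$ be the number of products in $K_0\cup H$ with excess at least $u$. If $d\le0$, then $\tau^\circ\le t$ surely and (6) holds. So assume $d\ge1$.

Call $i\in Q$ a *hit* if $v_i=u$, and put $a=t-|H|$. Then $\tau^\circ\le t$ exactly when the first $a$ members of $Q$ in the endpoint ranking include $d$ hits.

If $T\le t$, some member of $H\cup Q$ is never purchased, so the final value of $\theta(K)$ is at least $u$. It is also at most $u$, because fewer than $c$ excesses exceed $u$. Hence all of $H$ is purchased, and the policy finds $d$ hits among at most $a$ purchases from $Q$.

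On either event, the $c$ largest excesses are the $c-d$ counted above and $d$ copies of $u$. So $\Gamma_t$ equals the same constant on both events, and we only need to compare their probabilities.

The number of hits among $a$ adaptively chosen members of $Q$ is stochastically dominated by the number among the $a$ likeliest members. This follows by induction on $a$. After the first choice, the remaining choices are dominated by the $a-1$ likeliest other members. Together with the first choice these form a fixed set of size $a$, which is dominated by the $a$ likeliest. The tie-breaking rule puts those members first, which proves (6). ∎

### 5.4 One list serves all scales (Lemma 5.2)

*Proof.* The first $\kappa r$ positions of the list contain the top $r$ entrants of every ranking. Taking $r=\tau^\circ$ gives $\tau\le\kappa\tau^\circ$.

Now let $2\kappa t\le n<m$, so that $A_n$ avoids the top $2t$ of every ranking. Fix any $A$ with $|A|=m-t$. Fix $z\ge0$, and let $a$ be the $(2t+1)$-th largest of the numbers $P_i(z)$.

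Suppose $i\in A_n$ and $P_i(z)>\eta$. Choose $j\in\{1,\dots,L\}$ with $2^{-j}<P_i(z)\le2^{1-j}$. For any entrant $i'$, we have $q_{i'j}>z$ if and only if $P_{i'}(z)>2^{-j}$. So this inequality holds for $i$ and for at least $2t$ entrants ahead of it in ranking $j$. It follows that $P_i(z)<2a$.

The set $A$ omits only $t$ entrants, so $N_A(z)\ge ta$. Therefore $\sum_{i=1}^m\min\{P_i(z),2a\}\le N_A(z)+2ta\le3N_A(z)$. We conclude that, for every $z$,
$$N_{A_n}(z)\le3N_A(z)+\sum_{i\in A_n}\min\{\eta,P_i(z)\}.$$

Each $\min\{\eta,P_i\}$ is a tail function and $\psi_D\le\psi_{s_0}$, so its integral against $\psi_D'$ is at most $e_i$. With $e=\sum_{i\in A_n}e_i$, we obtain
$$\ell g_\ell(A_n,D)\le3\ell g_\ell(A,D)+e.$$

We bound $e$ in two ways. First, $e\le m\eta\le1/m$. Second, $A_n$ avoids the top $t$ of the tail ranking, and $\sum_{i\in A}\min\{\eta,P_i\}\le\min\{1,N_A\}$. Hence $e\le\sum_{i\in A}e_i\le\ell g_\ell(A,s_0)$. Using both bounds and (5),
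$$e=e\,\frac{s_0}D+e\,\frac\Delta D\le\ell g_\ell(A,D)+\frac\Delta{mD}.$$
Thus $g_\ell(A_n,D)\le4g_\ell(A,D)+\Delta/(mD)$. Add $B_\ell/(\ell D)$ and minimize over $\ell$ and $A$. ∎

### 5.5 Technical crux: exploring in parallel (Lemma 5.3)

*Proof.* We bound the number of launches, then their prices, and then the cost of waiting.

**The algorithm never overshoots.** Suppose $n=\tau$ and $\ell<c$. Since $|U|=\ell$, we have $p\ge\theta(K\cup U)\ge\max_{i\in A_n}u_i$. So $g_\ell(A_n,s)\le g_0(A_n,s)\le\psi_s(p)$, and nothing more is launched. Every launched entrant is eventually purchased, so there are $T\le\tau$ launches.

**Launch prices.** In any state with $1\le\ell<c$,
$$\Gamma(A_n)\ge\frac12\min\Big\{g_\ell(A_n,D),\frac pD\Big\}\ge\frac s{2D}\min\{g_\ell(A_n,s),\psi_s(p)\}.\tag{7}$$
For the first inequality, consider the term of $\Gamma$ with index $r$. If $r\le2\ell$, then $g_r\ge g_\ell/2$. If $r>2\ell$, then $B_r\ge(r-\ell)p\ge rp/2$. The second inequality uses (5) and $D\ge s$.

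Let $p_n$ be the price at which entrant $n+1$ is launched. If $\ell\ge1$ at that moment, the last minimum in (7) equals $\psi_s(p_n)$, which is at least $p_n/(2s)$ because $p_n\le s$. If $\ell=0$, then $p_n\le B_1$. In both cases $p_n/D\le4\Gamma(A_n)$.

**Splitting the cost.** At purchase $t$, some number $n>t$ of entrants has been launched, and $R_t=U_t\cup A_n$. Let $y_t$ be the $(c-\ell_t+1)$-th largest known excess and $\bar v_t$ the average excess in $U_t$. Put $\delta_t=V_c(K_t\cup A_n)-V_c(K_t)$. Then
$$\rho_t/\ell_t\le y_t+\bar v_t+\delta_t/\ell_t.\tag{8}$$

Consider the potential $V_{c-|U|}(K)$. It starts at $V_c(K_0)$ and never exceeds $V^\star$. A launch lowers it by its price, and purchase $t$ raises it by $\max(y_t,v_{i_t})$. Hence
$$\sum_{t<T}\max(y_t,v_{i_t})\le\Delta+\sum_{n<T}p_n.$$
Write $G=\mathbb E\sum_{n<\tau}\Gamma(A_n)$. Since $i_t$ is uniform on $U_t$,
$$\max\Big\{\mathbb E\sum_{t<T}\frac{y_t}D,\ \mathbb E\sum_{t<T}\frac{\bar v_t}D\Big\}\le4G+\mathbb E[\Delta/D].\tag{9}$$

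**The cost of waiting.** Let $\ell=\ell_t$ and $f=\mathbb E_t[\delta_t/(\ell D)]$. We claim that
$$f\le28\,\mathbb E_t\Gamma(A_n)+5\,\mathbb E_t[\bar v_t/D].\tag{10}$$
If $\ell=c$, this follows from $\delta_t\le V_c(A_n)$ and Lemma 5.4.

Suppose $\ell<c$. Step 1 has stopped, so $g:=g_\ell(A_n,s)\le\psi_s(p)$. Let $y=\inf\{z\ge0:N_{A_n}(z)<\ell\}$. Then
$$\ell g=\ell\psi_s(y)+\sum_{i\in A_n}\mathbb E\,(\psi_s(v_i)-\psi_s(y))^+.$$
In particular $\psi_s(y)\le g$, so $y\le p\le s$. At most $\ell$ of the $c$ largest known excesses are below $y$, which gives
$$\delta_t\le\ell y+\sum_{i\in A_n}(v_i-y)^+.$$
We have $D\ge\max(s,v_i)$ and $y/s\le2\psi_s(y)$. Also, for $v\ge y$,
$$\psi_s(v)-\psi_s(y)=\frac{s(v-y)}{(s+v)(s+y)}\ge\frac{v-y}{4\max(s,v)}.$$
Together these give $f\le4g$.

Since $s\ge(c-\ell)p$, we have $g\le1/(c-\ell)$ and so $(c-\ell)f\le4$. Also $\ell f\le1$, and therefore $f\le5/c$. Finally, $D-s\le\ell\bar v_t+V_c(A_n)$. Using both bounds on $f$,
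$$f=f\,\mathbb E_t\frac sD+f\,\mathbb E_t\frac{D-s}D\le4g\,\mathbb E_t\frac sD+5\,\mathbb E_t\frac{\bar v_t}D+5\,\mathbb E_t\frac{V_c(A_n)}{cD}.$$
The first term is at most $8\,\mathbb E_t\Gamma(A_n)$ by (7). The last is at most $20\,\mathbb E_t\Gamma(A_n)$ by Lemma 5.4. This proves (10).

**Summing up.** In (10) we have $A_n\subseteq A_t$ and $t<T\le\tau$. By (8), (9) and (10), the cost is at most $28G+7(4G+\mathbb E[\Delta/D])$. ∎

## 6 Extension: unequal cold-start weights

Section 6.2 of [BDL26] also gives each entrant its own cold-start weight. Theorem 5.1 does not survive this change, because one slowly selling entrant can play the role of an entire group.

**Theorem 6.1.** *For every $m\ge3$, there is an instance with capacity two and two distinct cold-start weights, both at most the weight of every incumbent, on which every list satisfies $\mathrm{Reg}(\sigma)\ge\frac{m-2}{2816}\mathrm{Reg}^\star>0$.*

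*Proof.* Put $k=m-1$ and $h=4^{-k}$. Take two incumbents of weight $h$ and measure excesses relative to $h$, so that $b=1+2h$. Use the scout and the groups of Theorem 4.1(a) with $n=\ell=1$, and give unsuccessful entrants weight $0$. Condition (4) holds as before. The scout has cold-start weight $h$, and each group entrant has cold-start weight $4^{-k}h$.

Repeat the proof of Lemma 2.1, dividing each round's regret equally among the displayed unknown entrants. A purchase of an entrant with cold-start weight $h_i$ now contributes
$$\frac h{h_i}\cdot\frac{W^\star-W}{\ell_tD}$$
to $h\cdot\mathrm{Reg}$. We always have $W^\star-W\ge\rho_t$. When one entrant is shown with the best known product, we also have $W^\star-W\le\rho_t+h$.

Group purchases therefore count $4^k$ times as much as before. The policy of Lemma 4.1 explores one entrant at a time and has $h\cdot\mathrm{Reg}\le1+86k+4^kkh\le88k$. The proof of Lemma 4.2 does not use equal cold-start weights, and it gives $h\cdot\mathrm{Reg}(\sigma)\ge k(k-1)/32$. ∎

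The ratio of the two cold-start weights in this example is exponential in $m$.

## 7 Conclusion

The index sought in [BDL26] does not exist, and in regular instances no index improves on the worst-case guarantee of an arbitrary order. Tailoring the list to the instance reduces the loss from $m$ to $\Theta(\log m)$. Any further improvement in the order of growth requires reordering the entrants as reviews arrive. Our lower bounds do not apply to scores that are recomputed in this way.

Two questions remain. In Theorem 4.1, the example whose cold-start weight is the prior mean needs a growing capacity, and we do not determine the gap for such priors at a fixed capacity. We also do not know how the gap moves from logarithmic to linear as the cold-start weights spread apart.

## Appendix A Decoupling the denominator (Lemma 5.4)

We use Harris's inequality [Har60]: two bounded, coordinatewise nonincreasing functions of independent real random variables have nonnegative covariance. Fix the weights outside $A$, and let $(v_i')_{i\in A}$ be an independent copy of the excesses in $A$.

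*Proof of the first inequality.* Let $y=\inf\{z\ge0:N_A(z)\le\ell/2\}$. Set $x_i=v_i$ if $v_i>y$, and $x_i=0$ if $v_i<y$. If $v_i=y$, an independent coin sets $x_i=y$ when it equals $1$, and $x_i=0$ otherwise. We can choose the bias of the coins so that
$$\sum_{i\in A}\mathbb P(x_i>z)=\min\{\ell/2,\,N_A(z)\}\qquad\text{for all }z\ge0.$$

Let $\chi_i$ indicate that fewer than $\ell$ of the variables $x_j$ with $j\ne i$ are positive. Then $V_\ell(A)\ge\sum_ix_i\chi_i$, and $\mathbb E\chi_i\ge1/2$ by Markov's inequality. Given $v_i$ and its coin, both $\chi_i$ and $1/D$ are nonincreasing in the other excesses and coins. Harris's inequality gives
$$\mathbb E[V_\ell(A)/D]\ge\tfrac12\sum_{i\in A}\mathbb E[x_i/D].$$

Let $D_i$ be the value of $D$ when $v_i$ is replaced by $v_i'$. It has the law of $D$ and is independent of $x_i$. Since $D\le D_i+v_i$ and $x_i\in\{0,v_i\}$, we have $x_i/D\ge\psi_{D_i}(x_i)$. Hence
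$$\sum_{i\in A}\mathbb E[x_i/D]\ge\mathbb E\int_0^\infty\min\{\ell/2,N_A(z)\}\,\psi_D'(z)\,dz\ge\frac\ell2\,\mathbb E\,g_\ell(A,D).$$
The last two displays give the first inequality. ∎

*Proof of the second inequality.* Let $X=V_c(A)$, let $X'$ be the same sum for the copy, and put $s=b+V_c(\mathcal N\setminus A)$. Then $\max(s,X)\le D\le s+X$.

For every $x>0$ the function $\psi_x$ is subadditive, so
$$\psi_x(X')\le\int_0^\infty\min\big\{c,\ |\{i\in A:v_i'>z\}|\big\}\,\psi_x'(z)\,dz.$$
By Jensen's inequality, $\mathbb E\,\psi_x(X')\le c\,g_c(A,x)$. Apply this with $x=D$, which is independent of $X'$. Since $X$ and $X'$ are exchangeable,
$$c\,\mathbb E\,g_c(A,D)\ge\mathbb E\frac{X'}{s+X+X'}=\frac12\,\mathbb E\frac{X+X'}{s+X+X'}\ge\frac12\,\mathbb E\frac X{s+X}\ge\frac14\,\mathbb E\frac XD.$$
This is the second inequality. ∎
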